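\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\f}[1]{\mathbf{#1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\occ}{\mathsf{occ}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\ii}{\mathrm{i}}

\title{The Non-adaptive Query Complexity of Support Recovery\\ from a Mixture of Linear Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding the support of a sparse vector from few measurements is a basic task in compressed sensing. In its mixture version there are $\ell$ unknown $k$-sparse vectors in $\R^n$, and a random one of them answers each query, either with a sign that is flipped with probability $\eta$ (mixtures of linear classifiers) or with a noisy inner product (mixtures of linear regressions). Gandikota, Mazumdar and Pal recover all supports in both models, with no structural assumption, from about $\ell^3(\ell k)^{\log_2\ell+2}\log^2 n$ non-adaptive queries.

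For classifiers we determine the non-adaptive query complexity. With $t=\lfloor\log_2\ell\rfloor+1$ and failure probability $1/n$, it is
\[
\Theta\Big(\frac{\ell^2}{(1-2\eta)^2}\Big(\frac{ek}{t}\Big)^{t}\log n\Big),
\]
with absolute constants, whenever $k\ge t^2$ and $n\ge(k\ell)^t$. The upper and lower bounds stay within a factor $O(t)$ for all $n\ge (k\ell)^2$. The same holds for $p$-identifiable supports with $t=p+1$. In particular, no non-adaptive algorithm for classifiers uses $\mathrm{poly}(k,\ell,\log n)$ queries. For regressions we give such an algorithm. It uses $\tilde O(k\ell^2+\ell^3)$ queries, runs in polynomial time, and lowers the factor $\ell^2$ in the required signal to noise ratio to $\ell^{\epsilon}$, for any fixed $\epsilon>0$.
\end{abstract}

\section{Introduction}

Support recovery asks for the positions of the non-zero entries of a sparse vector, given linear measurements of it or only their signs \cite{gopi,acharya}. A line of work begun in \cite{yin} replaces the single vector by several. Each measurement is then taken of a random vector whose identity is hidden. Finding the coordinates used by at least one vector remains easy. The difficulty is to decide which coordinates belong together.

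Gandikota, Mazumdar and Pal \cite{GMP} showed that this can be done for arbitrary supports. They obtained the same quasi-polynomial number of queries for Mixtures of Linear Classifiers (MLC) and Mixtures of Linear Regressions (MLR). This paper shows that the two models behave differently. For MLC we improve their bound by a factor superpolynomial in $\ell$, and we prove that the remaining quasi-polynomial is necessary for non-adaptive algorithms. For MLR we remove the quasi-polynomial altogether.

\subsection{Formal Problem Statement and Relevant Works}

Let $\cV=\{\f v^1,\dots,\f v^\ell\}\subset\R^n$ with $\ell\ge2$. Write $S_i$ for the support of $\f v^i$, and suppose $|S_i|\le k$. An algorithm \emph{recovers the supports} if it outputs $S_1,\dots,S_\ell$ in some order, including repetitions. It is \emph{non-adaptive} if it chooses all its queries, possibly at random, before it sees any response. The algorithms of \cite{GMP} and of this paper are all non-adaptive. As in \cite{GMP}, the parameters of the model are known, and $\cV$ is fixed before the algorithm makes its random choices. We write $\beta\in(0,1/2]$ for the allowed failure probability.

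\paragraph{Mixtures of Sparse Linear Classifiers (MLC).}
The response to a query $\f x\in\R^n$ is $y=\sign(\langle\f x,\f v\rangle)(1-2Z)$. Here $\f v$ is uniform in $\cV$ and $Z\sim\mathsf{Ber}(\eta)$ with $0\le\eta<1/2$, both drawn afresh for every query, and $\sign(0)=+1$.

Call the supports \emph{separable} if each has a coordinate that lies in no other. For separable supports and $\eta=0$, the algorithm of \cite{GMP20} uses $\tilde O(k^3\ell^6)$ queries, where $\tilde O$ hides logarithmic factors. Li and Mazumdar \cite{LM} recently reduced this to $\tilde O(k^3\ell^5)$ non-adaptive or $\tilde O(k\ell^4)$ adaptive queries, with decoding time sublinear in $n$. Algorithms that need no assumption were given in \cite{GMP} and by Polyanskii \cite{polyanskii}. The main theorem of \cite{GMP} recovers $p$-identifiable supports (Definition~\ref{def:id}) with failure probability $O(1/n)$ from
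\begin{equation}\label{eq:old}
O\Big(\frac{\ell^3(\ell k)^{p+2}\log(\ell kn)\log n}{(1-2\eta)^2}\Big)
\end{equation}
queries, and every $\cV$ is $\lfloor\log_2\ell\rfloor$-identifiable. To our knowledge, no superpolynomial lower bound was known.

\paragraph{Mixtures of Sparse Linear Regressions (MLR).}
The response is now $y=\langle\f x,\f v\rangle+Z$, with $Z\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. All non-zero entries of the unknown vectors have magnitude at least $\delta$. If the $a$-th query has law $Q^a$, the signal to noise ratio is
\[
\SNR=\max_a\min_{i\in[\ell]}\ \E_{\f x\sim Q^a}\langle\f x,\f v^i\rangle^2/\sigma^2 .
\]
In the presence of noise, the results of \cite{yin,kris} require entries in a scaled integer lattice, and \cite{MP20} treats $\ell=2$. For general vectors, \cite{GMP} obtains \eqref{eq:old}, without the factor $(1-2\eta)^{-2}$, at $\SNR=O(\ell^2\max_i\|\f v^i\|_2^2/\delta^2)$.

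\subsection{Other Related Work}

Several of our ingredients have a history. We take from \cite{GMP20,GMP} the idea of counting the vectors orthogonal to a query. From \cite{GMP} we also take the scheme of isolating one support by a short pattern and then removing it; a similar scheme appears in population recovery \cite{WY}.

The number of supports that avoid a given set is a sparse polynomial in the indicator vector of that set. The even and odd subsets of a small set form the classical hard example for testing whether a sparse polynomial is zero \cite{RB}, and our lower bound adapts this example to real queries and sign responses. Bshouty \cite{bshouty} learns sparse polynomials from noiseless evaluations at biased random points. Our choice of query density is analogous to his, and so is the quantity $\Lambda$ below. Our filters are built from the usual biased Fourier characters \cite{odonnell}.

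For MLR we hash frequencies and apply a filter, as in sparse Fourier transforms \cite{HIKP}. Fourier methods for mixtures appear in \cite{CLS,KKLZ}, and sums of queries are used to match responses to components in \cite{yin,kris}. Support recovery in mixtures from samples that the learner cannot design is studied in \cite{MP22}.

\medskip\noindent{\bf Organization.}
Section~\ref{sec:results} contains the definitions, the main ideas and the results. Section~\ref{sec:proofs} proves the theorems. Three auxiliary lemmas are proved in Section~\ref{sec:missing}.

\section{Our Techniques and Results}\label{sec:results}

\subsection{Preliminaries}

\paragraph{Notations:}
Logarithms are natural unless a base is shown. We write $\f e_j$ for the standard basis vectors, $\cU=\bigcup_iS_i$, and $\Eh$ for the empirical mean over a batch of queries. Put
\[
B=\frac{\ell}{1-2\eta},\qquad \Lambda(a,t)=\frac{(a+t)^{a+t}}{a^a\,t^t}.
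\]
Thus $1/\Lambda(a,t)$ is the maximum of $q^t(1-q)^a$ over $q\in[0,1]$, and it is attained at $q=t/(a+t)$.

\begin{lemma}\label{lem:lambda}
For all positive integers $k,t$ we have $k\le\Lambda(k,t)\le(e(k+t)/t)^t$ and $\Lambda(2k,t)\le2^t\Lambda(k,t)$. If $t\ge2$ and $k\ge t^2$, then $\Lambda(k-t,t)$ and $\Lambda(k,t)$ are both $\Theta((ek/t)^t)$, with absolute constants.
\end{lemma}

We use Bernstein's inequality \cite{BLM} in the following form. For $m$ independent copies of a real random variable $W$ with $\E W^2\le v$ and $|W|\le b$,
\begin{equation}\label{eq:bern}
\Pr\big(|\Eh W-\E W|\ge a\big)\le2\exp\Big(-\frac{ma^2}{2v+4ab/3}\Big).
\end{equation}

\subsection{Our Techniques}

A \emph{pattern} is a pair $P=(C,A)$ with $A\subseteq C\subseteq[n]$. Its size is $|C|$. For $R\subseteq[\ell]$ let
\[
\occ_R(P)=\{i\in R: S_i\cap C=A\}.
\]
We say that $(P,T)$ is \emph{pure for $R$} if $\occ_R(P)$ is non-empty and $S_i=T$ for all $i\in\occ_R(P)$.

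\begin{defn}[$p$-identifiable \cite{GMP}]\label{def:id}
$\cV$ is $p$-identifiable if its distinct supports can be listed as $T_1,T_2,\dots$ so that for each $a$ there is a set $C$ of at most $p$ coordinates with $T_b\cap C\ne T_a\cap C$ for all $b>a$.
\end{defn}

This is the notion of \cite{GMP} in the form in which it is used there: the support deleted at each step is the one just identified. Coordinates outside $\cU$ distinguish nothing, so we may take $C\subseteq\cU$. By considering the earliest support in the list that occurs in $R$, we see that
\begin{equation}\label{eq:pure}
\text{every non-empty $R$ has a pure pair $((C,A),T)$ with $C\subseteq\cU$ and $|C|\le p$.}
\end{equation}
Every $\cV$ is $\lfloor\log_2\ell\rfloor$-identifiable \cite[Theorem 2]{GMP}. Indeed, one can split the distinct supports by a coordinate on which they disagree, keep the smaller part, and repeat. From now on, $1\le p\le\log_2\ell$ and $t=p+1$.

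\paragraph{Cancelling the other supports on average:}
To compute $|\occ_{[\ell]}(P)|$, the algorithm of \cite{GMP} needs queries that vanish on all of $\cU\setminus C$. Such queries are rare, because $\cU$ can have $k\ell$ elements. We use every query. Its response is multiplied by a filter under which the vectors outside $\occ_R(P)$ contribute zero in expectation. A query is then useful as soon as it avoids the rest of one support. We no longer obtain the counts $|\occ_R(P)|$, but it is enough to recognize pure pairs.

\paragraph{A test for purity:}
For a candidate support $T$ and a rival $T'$ we design a statistic with three properties. A vector with support $T$ contributes zero to its mean. A vector with support $T'$ contributes a definite positive amount. No vector contributes a negative amount, so other supports cannot mask the rival. The test becomes more reliable as $|T\triangle T'|$ grows, and this pays for the exponential number of rivals.

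\paragraph{Hiding a parity under a common core:}
In the lower bound, $2^p$ vectors share $k-t$ large entries. On $t$ further coordinates they have small entries, supported either on the even subsets or on the odd subsets. A query can tell the two cases apart only if it is zero on all the large coordinates and non-zero on all the small ones. When the coordinates are placed at random, this has probability at most $2/\Lambda(k-t,t)$.

\paragraph{Hashing the regressions to a torus:}
In MLR, $e^{\ii y/\sigma}$ gives a noisy value of the Fourier transform of the uniform measure on $\cV$. Large entries cannot hide small ones from it. We map $\cV$ at random to a torus of constant dimension, on which vectors with different supports land far apart. Vectors with equal supports may be arbitrarily close, so we do not try to resolve them. Instead we label regions of the torus by supports and estimate the mass of each region.

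\subsection{Our Results}

The constants in Theorems~\ref{thm:upper}--\ref{thm:lower} are absolute.

\begin{theorem}\label{thm:upper}
Let $\cV$ be $p$-identifiable and $t=p+1$. Algorithm~\ref{alg:mlc} recovers the supports with probability at least $1-\beta$ from
\[
O\Big(\frac{\ell^2}{(1-2\eta)^2}\Big[k\log n+\Lambda(k,t)\Big(t\log(k\ell)+\log\frac1\beta\Big)\Big]\Big)
\]
non-adaptive MLC queries.
\end{theorem}

Algorithm~\ref{alg:mlc} enumerates candidate supports. This can be avoided at the cost of a factor $2^t\le2\ell$.

\begin{theorem}\label{thm:fast}
The guarantee of Theorem~\ref{thm:upper}, with $\Lambda(k,t)$ replaced by $\Lambda(2k,t)\le 2^t\Lambda(k,t)$, is achieved by an algorithm that performs $O(n)+(k\ell)^{O(p)}$ arithmetic operations per query.
\end{theorem}

The lower bound allows arbitrary real queries and every noise level, including $\eta=0$.

\begin{theorem}\label{thm:lower}
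Let $1\le p\le\log_2\ell$, $t=p+1<k$, $n\ge(k\ell)^2$ and $\beta\le1/8$. Suppose that a non-adaptive algorithm with $m$ MLC queries recovers the supports of each $p$-identifiable $\cV$ with probability at least $1-\beta$. Then
\[
m\ge\frac{\ell^2}{(1-2\eta)^2}\max\Big\{\frac{k\log n}{8},\ \frac{\Lambda(k-t,t)}{32}\log\frac1{4\beta}\Big\}.
\]
\end{theorem}

\begin{coro}\label{cor:main}
Let $1\le p\le\log_2\ell$, $t=p+1$, $k\ge t^2$ and $n\ge(k\ell)^2$. Let $m^\star$ be the least number of non-adaptive MLC queries with which $p$-identifiable supports can be recovered with probability $1-1/n$. Then
\[
\Omega\Big(\frac{\ell^2(ek/t)^t\log n}{(1-2\eta)^2}\Big)\le m^\star\le
O\Big(\frac{\ell^2(ek/t)^t\,(\log n+t\log(k\ell))}{(1-2\eta)^2}\Big).
\]
With $t=\lfloor\log_2\ell\rfloor+1$, these bounds hold for support recovery with no assumption on $\cV$.
\end{coro}
\begin{proof}
Apply Theorems~\ref{thm:upper} and~\ref{thm:lower} with $\beta=1/n$, and then Lemma~\ref{lem:lambda}.
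\end{proof}

For regressions no identifiability parameter is needed.

\begin{theorem}\label{thm:mlr}
Fix an integer $d\ge1$. There is a polynomial time algorithm that recovers the supports of any $\cV$ with probability at least $1-\beta$ from
\[
O_d\Big(\big(k\ell^2\log(n\ell)+\ell^3\log^{d/2}\ell\big)\log\frac1\beta\Big)
\]
non-adaptive MLR queries, with $\SNR=O_d\big(\ell^{4/d}\log\ell\cdot\max_i\|\f v^i\|_2^2/\delta^2\big)$.
\end{theorem}

\paragraph{Discussion on the Bounds:}
Corollary~\ref{cor:main} replaces the factor $\ell^3(\ell k)^{p+2}$ in \eqref{eq:old} by $\ell^2(ek/(p+1))^{p+1}$. Its two sides agree up to an absolute constant if $n\ge(k\ell)^t$, and they always agree up to a factor $O(t)$. For fixed $p$ and any $\ell\ge 2^p$, it gives $m^\star=\Theta_p(\ell^2k^{p+1}\log n/(1-2\eta)^2)$. Theorem~\ref{thm:mlr} with $d\ge3$ improves both the number of queries and the $\SNR$ of \cite{GMP}. We do not claim that Theorem~\ref{thm:upper} is tight for $k<t^2$, or that Theorem~\ref{thm:mlr} is optimal in $\ell$. Theorem~\ref{thm:lower} says nothing about adaptive algorithms.

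\begin{remark}[Computational Complexity]
Algorithm~\ref{alg:mlc} performs $O(n)+(k\ell)^{O(k+p)}$ operations per query. For fixed $p$, the algorithm of Theorem~\ref{thm:fast} runs in time polynomial in $n,k,\ell$ and the number of queries, and in the range of Corollary~\ref{cor:main} it uses $O_p(m^\star)$ queries.
\end{remark}

\section{Detailed Proofs and Algorithms}\label{sec:proofs}

Let $q\in(0,1)$ and $r=1-q$. A \emph{$q$-query} is drawn as follows. Put each $j\in[n]$ into a set $X$ independently with probability $q$. Give $\f x$ independent standard Gaussian entries on $X$ and zeros elsewhere. Write $\xi_j=\f 1[j\in X]$ and $\chi_T=\f 1[X\cap T=\emptyset]$, so that
\begin{equation}\label{eq:chi}
\E[\chi_T\chi_{T'}]=r^{|T\cup T'|}.
\end{equation}
For the MLC response $y$, a set $R\subseteq[\ell]$ and a pattern $P=(C,A)$, define the residual and the filter
\[
Y_R=By-\sum_{i\notin R}\chi_{S_i},\qquad
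K_P=\prod_{j\in A}\frac{q-\xi_j}{qr}\prod_{j\in C\setminus A}\frac{\xi_j}{q}.
\]
A decoder that knows the multiset $\{S_i:i\notin R\}$ can compute $Y_R$. Both MLC algorithms rest on the next two lemmas.

\begin{lemma}\label{lem:filter}
Fix $R$, a pattern $P=(C,A)$, and a function $h$ of $X\setminus C$ with $|h|\le1$. Then
\[
\E[Y_RK_Ph]=\sum_{i\in\occ_R(P)}\E[\chi_{S_i\setminus C}\,h].
\]
For a batch of $m$ independent $q$-queries and any $0<\mu\le\E h^2$,
\[
\Pr\Big(\big|\Eh[Y_RK_Ph]-\E[Y_RK_Ph]\big|\ge\frac\mu2\Big)\le2\exp\Big(-\frac{m\,q^{|C|}r^{|A|}\mu^2}{40B^2\,\E h^2}\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:union}
The set $\cU$ can be found with probability at least $1-\beta/2$ from $\lceil640kB^2\log(4n/\beta)\rceil$ non-adaptive MLC queries, using $O(n)$ operations per query.
\end{lemma}

In the next two subsections we put $N=3k\ell$ and $L=t\log N+\log(1/\beta)$. There are at most $(2k\ell+1)^s\le N^s$ patterns of size at most $s$ with $C\subseteq\cU$.

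\subsection{Recovery of $p$-identifiable supports}

A \emph{candidate} for $P=(C,A)$ is a set $T\subseteq\cU$ with $|T|\le k$ and $T\cap C=A$. A pattern has at most $N^k$ candidates. For distinct candidates $T,T'$ define the \emph{tests}
\[
h_T=\chi_{T\setminus C},\qquad h_{T,T'}=\chi_{T'\setminus C}-r^{|T'\setminus T|}\chi_{T\setminus C}.
\]
They are functions of $X\setminus C$ with values in $[-1,1]$.

\begin{lemma}\label{lem:test}
For every $S\subseteq[n]$ we have $\E[\chi_{S\setminus C}h_{T,T'}]\ge0$, with equality for $S=T$. Moreover
\[
\E[\chi_{T'\setminus C}h_{T,T'}]=\E h_{T,T'}^2=r^{|T'|-|A|}\big(1-r^{|T\triangle T'|}\big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:chi},
\[
\E[\chi_{S\setminus C}h_{T,T'}]=r^{|(S\cup T')\setminus C|}-r^{|T'\setminus T|+|(S\cup T)\setminus C|}.
\]
This is non-negative because $S\cup T'\subseteq(S\cup T)\cup(T'\setminus T)$. Note that $T\triangle T'$ is disjoint from $C$. So for $S=T$ the two exponents are equal, and for $S=T'$ they are $|T'|-|A|$ and $|T'|-|A|+|T\triangle T'|$. Finally,
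$\E h_{T,T'}^2=\E[\chi_{T'\setminus C}h_{T,T'}]-r^{|T'\setminus T|}\E[\chi_{T\setminus C}h_{T,T'}]$, and the last term is zero.
\end{proof}

Given $R$ and $P$, we say that a test $h$ \emph{fires} if $\Eh[Y_RK_Ph]\ge\frac12\E h^2$. The pair $(P,T)$ is \emph{accepted} if $h_T$ fires and $h_{T,T'}$ fires for no candidate $T'\ne T$. Fix a linear order on all pairs $(P,T)$.

\begin{algorithm}[htbp]
\caption{\textsc{Recover Supports from MLC Queries}}\label{alg:mlc}
\begin{algorithmic}[1]
\STATE Ask the queries of Lemma~\ref{lem:union}, together with a second batch of $m=\lceil480B^2\Lambda(k,t)L\rceil$ independent $q$-queries, where $q=t/(k+t)$.
\STATE Compute $\cU$ from the first batch. For each query of the second batch, set its residual to $By$.
\FOR{$a=1,\dots,\ell$}
\STATE Using the current residuals, find the first accepted pair $(P,T)$ such that $P=(C,A)$ has $C\subseteq\cU$ and $|C|\le p$, and $T$ is a candidate for $P$. Fail if there is none.
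\STATE Output $T$, and subtract $\chi_T$ from the residual of each query.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The number of queries is as claimed, since $k\le\Lambda(k,t)$. All events below are defined in terms of the true set $\cU$.

Fix $R$ and a pattern $P=(C,A)$ with $C\subseteq\cU$ and $|C|\le p$. Call a test $h$ \emph{accurate} if $\Eh[Y_RK_Ph]$ differs from its mean by less than $\frac12\E h^2$. An accurate test fires if the mean is at least $\E h^2$, and it does not fire if the mean is zero. Let $\mathcal E(R,P)$ be the event that the following tests are accurate: all $h_T$, and all $h_{T,T'}$ for which $T$ or $T'$ is one of $S_1,\dots,S_\ell$.

\emph{Step 1: on $\mathcal E(R,P)$, a pair $(P,T)$ is accepted if and only if it is pure for $R$.}
We compute the means with Lemmas~\ref{lem:filter} and~\ref{lem:test}. There are three cases.
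\begin{itemize}
\item If $\occ_R(P)=\emptyset$, the mean for $h_T$ is zero, so $h_T$ does not fire.
\item If $S_i\ne T$ for some $i\in\occ_R(P)$, then $T'=S_i$ is a candidate. In the mean for $h_{T,T'}$, the index $i$ contributes $\E h_{T,T'}^2$ and all other contributions are non-negative. So $h_{T,T'}$ fires.
\item Otherwise $(P,T)$ is pure, and in particular $T$ is one of the $S_i$. The mean for $h_T$ is at least $\E h_T^2$, and the mean for every $h_{T,T'}$ is zero. So the pair is accepted.
\end{itemize}

\emph{Step 2: $\mathcal E(R,P)$ fails with probability at most $4e^{-3L}$.}
We apply Lemma~\ref{lem:filter} with $\mu=\E h^2$. Since $q^tr^k=1/\Lambda(k,t)$, we have $mq^pr^k/(40B^2)\ge12L/q$.

For $h_T$ we have $q^{|C|}r^{|A|}\E h_T^2\ge q^pr^k$. Also $L/q=L+kL/t\ge L+k\log N$. Hence $h_T$ is inaccurate with probability at most $2e^{-12L}N^{-12k}$, and the sum over all candidates is at most $2e^{-3L}$.

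For $h_{T,T'}$ put $D=|T\triangle T'|$, so that $q^{|C|}r^{|A|}\E h_{T,T'}^2\ge q^pr^k(1-r^D)$. We have $r^D\le1/(1+qD)$, $D\ge1$ and $qD\le2kq\le2t$. Therefore
\[
\frac{1-r^D}{q}\ge\frac{D}{1+qD}\ge\max\Big\{\frac12,\frac D{3t}\Big\}\ge\frac14+\frac D{6t}.
\]
So $h_{T,T'}$ is inaccurate with probability at most $2e^{-3L-2DL/t}\le2e^{-3L}N^{-2D}$. At most $2\ell N^D$ pairs $(T,T')$ at distance $D$ involve one of the $S_i$. Their total contribution is at most
\[
4\ell e^{-3L}\sum_{D\ge1}N^{-D}=\frac{4\ell e^{-3L}}{N-1}\le2e^{-3L}.
\]

\emph{Step 3: only $\ell$ sets $R$ matter.}
Put $R_1=[\ell]$. Given $R_a\neq\emptyset$, let $(P_a,T_a)$ be the first pair that is pure for $R_a$, among those with $C\subseteq\cU$ and $|C|\le p$. It exists by \eqref{eq:pure}. Obtain $R_{a+1}$ by deleting from $R_a$ the least index whose support is $T_a$. These sets depend only on $\cV$. By Step 2, all the events $\mathcal E(R_a,P)$ with $a\le\ell$ hold except with probability $4\ell N^pe^{-3L}\le\beta/2$.

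Suppose that they hold and that the first batch gives $\cU$ correctly. By Step 1 and induction on $a$, the residual in round $a$ is exactly $Y_{R_a}$, and the algorithm outputs $T_a$. The list $T_1,\dots,T_\ell$ is a rearrangement of $S_1,\dots,S_\ell$.
\end{proof}

\subsection{Recovery without enumerating supports}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
We keep the outline of Algorithm~\ref{alg:mlc}, with $q=t/(2k+t)$ and $m=\lceil480B^2\Lambda(2k,t)L\rceil$, and we find pure pairs in another way.

Consider a pattern $P=(C,A)$ with $C\subseteq\cU$ and $|C|\le t$. If $|A|>k$, then $\occ_R(P)$ is empty. Otherwise Lemma~\ref{lem:filter} with $h=1$ gives
\[
\E[Y_RK_P]=\sum_{i\in\occ_R(P)}r^{|S_i|-|A|}.
\]
This is zero if $\occ_R(P)$ is empty, and at least $\mu=r^{k-|A|}$ otherwise. Declare $\occ_R(P)$ non-empty when $\Eh[Y_RK_P]\ge\mu/2$. Since $q^{|C|}r^{|A|}\mu^2\ge q^tr^{2k}=1/\Lambda(2k,t)$, the declaration is wrong with probability at most $2e^{-12L}$. So all declarations for the sets $R_1,\dots,R_\ell$ of Step 3 are correct except with probability $2\ell N^te^{-12L}\le\beta/2$.

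A pattern $(C,A)$ of size at most $p$ belongs to a pure pair if and only if $\occ_R(C,A)$ is non-empty and, for every $j\in\cU\setminus C$, one of $\occ_R(C\cup\{j\},A)$ and $\occ_R(C\cup\{j\},A\cup\{j\})$ is empty. Its support then consists of $A$ and those $j$ for which the second set is non-empty. Thus the declarations determine the first pure pair, and the induction of Step 3 applies. After $\cU$ is found, the algorithm evaluates at most $\ell N^t$ empirical means, which gives the running time.
\end{proof}

\subsection{Lower bound for mixtures of linear classifiers}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Steps 1--3 prove the second term of the maximum, and Step 4 proves the first.

\emph{Step 1: two families.}
Choose distinct coordinates $c_1,\dots,c_{k-t},g_1,\dots,g_t,z$ uniformly at random. We call this choice the \emph{placement}. For $\varepsilon>0$ and $S\subseteq[t]$ put
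\[
\f v_S=\sum_{a=1}^{k-t}\varepsilon^a\f e_{c_a}+\sum_{j\in S}s_{S,j}\,\varepsilon^{k-t+j}\f e_{g_j},\qquad
s_{S,j}=\begin{cases}-1&\text{if }t\ge3,\ j=1\text{ and }2\in S,\\ +1&\text{otherwise.}\end{cases}
\]
For $b\in\{0,1\}$, the family $\cV_b$ consists of the $2^p$ vectors $\f v_S$ with $|S|\equiv b\pmod 2$, together with the padding vectors $(-1)^aa(\f e_{g_1}+\varepsilon\f e_z)$ for $1\le a\le\ell-2^p$.

All these vectors are $k$-sparse, and the two families have different supports. Both families are $p$-identifiable. The padding support is identified by $z$. Each remaining support is identified by $g_1,\dots,g_p$, because the parity of $|S|$ determines whether $t\in S$.

For a fixed query $\f x$ and all small enough $\varepsilon$, the value $\sign\langle\f x,\f v\rangle$ is the sign of the first non-zero product $\f x_j\f v_j$ in the order $c_1,\dots,c_{k-t},g_1,\dots,g_t,z$. It is $+1$ if there is no such product. Hence, once the placement and the coins of the algorithm are fixed, the law of the responses is constant for small $\varepsilon$. The supports do not depend on $\varepsilon$. By dominated convergence, for each $b$ the algorithm fails with probability at most $\beta$ against these limiting responses. We work with them from now on.

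\emph{Step 2: a single query.}
Call $\f x$ \emph{informative} if it is zero at all $c_a$ and non-zero at all $g_j$. Let $f_S$ be the limiting sign of $\langle\f x,\f v_S\rangle$, and put $\Delta=\sum_{S\subseteq[t]}(-1)^{|S|}f_S$. We claim that $|\Delta|\le2$, and that $\Delta=0$ unless $\f x$ is informative.

If some $\f x_{c_a}\ne0$, all $f_S$ are equal and $\Delta=0$. So suppose that all $\f x_{c_a}$ vanish. If $\f x_{g_1}=0$, then $f_S=f_{S\triangle\{1\}}$ and again $\Delta=0$. Now let $\f x_{g_1}\ne0$. For $S\ni1$ we have $f_S=s_{S,1}\sign(\f x_{g_1})=f_{S\triangle\{t\}}$, so these terms cancel. Consider the sets $S\not\ni1$. If $\f x_{g_j}=0$ for some $j\ge2$, they cancel in pairs $S,S\triangle\{j\}$. Otherwise $\f x$ is informative, and they cancel in pairs $S,S\triangle\{t\}$, except possibly for the pair $\emptyset,\{t\}$. This proves the claim.

Let $\pi_b$ be the probability of the response $+1$ under $\cV_b$. Then $|\pi_0-\pi_1|=|\Delta|/(2B)\le1/B$. Put
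\[
\alpha=1-\sqrt{\pi_0\pi_1}-\sqrt{(1-\pi_0)(1-\pi_1)}
=\tfrac12(\sqrt{\pi_0}-\sqrt{\pi_1})^2+\tfrac12(\sqrt{1-\pi_0}-\sqrt{1-\pi_1})^2 .
\]
We have $\alpha\le|\pi_0-\pi_1|\le1/B\le1/2$, and $\alpha=0$ unless $\f x$ is informative. We next show that $\alpha\le4/B^2$.

On an informative query, each sign is produced by at least $\lfloor(\ell-2^p)/2\rfloor$ padding vectors. If $p\ge2$, each sign is also produced by $2^{p-2}$ of the vectors $\f v_S\in\cV_b$ with $1\in S$. So each sign is produced by at least $(\ell-3)/2$ vectors if $p=1$, and by at least $(\ell-2)/4$ vectors if $p\ge2$. For $\ell\ge4$, both numbers are at least $\ell/8$. Therefore $\pi_0,\pi_1\in[1/8,7/8]$ if $\ell\ge4$ or $\eta\ge1/8$, and in that case $\alpha\le2(\pi_0-\pi_1)^2\le2/B^2$. In the remaining case $B\le4$, so $\alpha\le1/B\le4/B^2$. Since $\alpha\le1/2$, we conclude that
\[
1-\alpha\ge e^{-2\alpha}\ge e^{-8/B^2}.
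\]

\emph{Step 3: all queries.}
A query with $qn$ non-zero entries is informative, over the random placement, with probability at most
\[
\frac{n^k\,q^t(1-q)^{k-t}}{n(n-1)\cdots(n-k+1)}\le\frac2{\Lambda(k-t,t)},
\]
where we used $n\ge k^2$. The queries are independent of the placement. So the number $J$ of informative queries satisfies $\E J\le2m/\Lambda(k-t,t)$.

Fix the placement and the coins. The response vector then has product laws $\Pi_0,\Pi_1$ under the two families. The two failure probabilities add up to at least
\[
\sum_{\f y}\min\{\Pi_0(\f y),\Pi_1(\f y)\}\ge\frac12\Big(\sum_{\f y}\sqrt{\Pi_0(\f y)\Pi_1(\f y)}\Big)^2\ge\frac12e^{-16J/B^2},
\]
where the first inequality is Cauchy--Schwarz. By averaging and Jensen's inequality,
\[
4\beta\ge\exp\Big(-\frac{32m}{B^2\Lambda(k-t,t)}\Big).
\]
This is the second bound.

\emph{Step 4: the term $k\log n$.}
Take $\ell$ disjoint blocks of $\lfloor n/\ell\rfloor$ coordinates. Independently for each $i$, let $\f v^i$ be the indicator vector of a uniform $k$-subset of block $i$. Such a family is $1$-identifiable. Its entropy is at least $k\ell\log(n/(2k\ell))\ge\frac14k\ell\log n$, because $n\ge(k\ell)^2\ge36$.

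Fix a query. Let $\theta_i=\Pr(\langle\f x,\f v^i\rangle<0)$, and let $\bar\theta$ be the average of the $\theta_i$. Put $\pi=\Pr(y=-1\mid\cV)$ and $\bar\pi=\E\pi=\eta+(1-2\eta)\bar\theta$. By independence and concavity,
\[
\operatorname{Var}\pi=\frac1{B^2}\sum_i\theta_i(1-\theta_i)\le\frac{\ell}{B^2}\bar\theta(1-\bar\theta)\le\frac\ell{B^2}\bar\pi(1-\bar\pi).
\]
Relative entropy is at most the $\chi^2$ divergence, so the mutual information between $\cV$ and this response is at most $\ell/B^2$. Given $\cV$ and the coins, the responses are independent. Hence together they carry information at most $m\ell/B^2$. Fano's inequality now gives
\[
\frac{m\ell}{B^2}\ge\frac78\cdot\frac{k\ell\log n}4-\log2\ge\frac{k\ell\log n}8 .\qedhere
\]
\end{proof}

\begin{remark}[Random zero patterns are necessary]
The queries of \cite{GMP} have their non-zero entries at fixed positions. For any such design with $\beta<1/2$, Step 2 shows that every placement must have an informative query. In other words, the design is a $(t,k-t)$-cover-free family of $n$ sets on $m$ points. Stinson, Wei and Zhu \cite{SWZ} proved that this forces $m=\Omega\big(k\binom kt\log n/\log\binom kt\big)$ when $n$ is large enough in terms of $k$. For fixed $p$ this is $\Omega(k^{p+2}\log n/\log k)$. So fixed zero patterns cannot reach the exponent $p+1$.
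\end{remark}

\begin{remark}[Entries of bounded ratio]
The limit $\varepsilon\to0$ is not the cause of the quasi-polynomial bound. Let $H=2^{p+2}\binom kt$. We show that $\beta\le1/4$ forces $m\ge\frac14\binom kt$ even when all non-zero entries lie in $[1,H]$.

Give the vectors $\f v_S$ common entries at the $c_a$, drawn independently and uniformly from $[H/2,H]$, and the entry $1$ at $g_j$ for $j\in S$. Give the padding vectors entries in $[1,2]$. For a query $\f x$, choose $j$ to minimize $|\f x_{g_j}|$, and pair $S$ with $S\triangle\{j\}$. The two response laws agree unless $\f x_{g_j}\ne0$ and $|\langle\f x,\f v_S\rangle|\le|\f x_{g_j}|$ for some $S\not\ni j$. If some $|\f x_{c_a}|\ge|\f x_{g_j}|$, this event has probability at most $2^p\cdot4/H$ over the entries. Otherwise $g_1,\dots,g_t$ carry strictly the $t$ largest of the $k$ magnitudes, which has probability at most $1/\binom kt$ over the placement. Hence $2\beta\ge1-2m/\binom kt$.
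\end{remark}

\subsection{Recovery in mixtures of linear regressions}

Let $\mathbb T=(\R/2\pi\Z)^d$. For $\theta\in\mathbb T$, let $\|\theta\|$ be the largest distance of a coordinate from $2\pi\Z$. Put
\[
\rho=\frac{\ell^{-2/d}}{25},\qquad\tau=\frac1{100\ell},\qquad M=\lceil c_d\,\rho^{-2}\log\ell\rceil .
\]
We choose the constant $c_d$ so large that, for all $\ell\ge2$, we have $M\ge3d$, $M\rho\ge\pi$ and $2d\sqrt M e^{-M\rho^2/4}\le\tau$.

Let $\f s\in\Z^d$ have independent coordinates distributed as $\mathsf{Bin}(2M,1/2)-M$, and define the kernel
\[
\kappa(\theta)=\E e^{\ii\langle\f s,\theta\rangle}=\prod_{a=1}^d\cos^{2M}(\theta_a/2)\ge 0.
\]
Let $\Gamma\subset\mathbb T$ be the grid of the $(2M)^d$ points whose coordinates are multiples of $\pi/M$. Put $b=4^{-M}\binom{2M}M$ and $\nu=(2Mb)^d$. Since $b\ge1/(2\sqrt M)$, we have $\nu\ge M^{d/2}$.

\begin{lemma}\label{lem:kernel}
For every $\theta\in\mathbb T$:
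\begin{enumerate}
\item[(a)] $\kappa(\theta)\le\tau$ if $\|\theta\|>\rho$;
\item[(b)] some $u\in\Gamma$ has $\|\theta-u\|\le\rho$ and $\kappa(\theta-u)\ge3/4$;
\item[(c)] $\sum_{u\in\Gamma}\kappa(\theta-u)=\nu$, and the terms with $\|\theta-u\|>\rho$ add up to at most $\tau\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $|x|\le\pi$ we have $1-Mx^2/4\le\cos^{2M}(x/2)\le e^{-Mx^2/4}$. The upper bound gives (a). The grid point nearest to $\theta$ is within distance $\pi/(2M)\le\rho$, and there the kernel is at least $1-d\pi^2/(16M)\ge3/4$. This is (b).

For (c), sum one factor of $\kappa$ over the $2M$ grid values of its coordinate. Every frequency $s$ with $0<|s|\le M$ cancels, which leaves $2Mb$. This proves the identity. The terms in which a given coordinate is at distance more than $\rho$ add up to at most $2Me^{-M\rho^2/4}(2Mb)^{d-1}\le2\sqrt Me^{-M\rho^2/4}\nu$. Now sum over the $d$ coordinates.
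\end{proof}

\begin{algorithm}[htbp]
\caption{\textsc{Recover Supports from MLR Queries (one trial)}}\label{alg:mlr}
\begin{algorithmic}[1]
\STATE Draw $G\in\R^{n\times d}$ with independent standard Gaussian entries. Put $q=1/(2k)$.
\STATE Ask three batches of queries $\f x=\frac\sigma\delta(G\f s+\sqrt2\,\f z)$, drawing $\f s$ and $\f z$ independently for each query. In batch 2, $\f z$ is a $q$-query with indicators $\xi_j$. In batches 1 and 3, $\f z=0$. For each response $y$ put $Y=\ell e^{1/2}e^{\ii y/\sigma}$.
\STATE From batch 1, compute $\hat F(u)=\operatorname{Re}\Eh[Ye^{-\ii\langle\f s,u\rangle}]$ for all $u\in\Gamma$.
\STATE From batch 2, compute $\hat F_j(u)=\operatorname{Re}\Eh\big[Ye^{-\ii\langle\f s,u\rangle}\frac{q-\xi_j}{q(1-q)}\big]$ for all $u\in\Gamma$ and $j\in[n]$.
\STATE Give each $u$ with $\hat F(u)\ge1/2$ the label $\{j:\hat F_j(u)\ge0.06\}$.
\FOR{each set $T$ that occurs as a label}
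\STATE Let $\Omega_T$ be the set of grid points within distance $2\rho$ of a point labelled $T$.
\STATE From batch 3, compute $\hat n_T=\operatorname{Re}\Eh\big[Y\nu^{-1}\sum_{u\in\Omega_T}e^{-\ii\langle\f s,u\rangle}\big]$.
\STATE Round $\hat n_T$ to the nearest non-negative integer and output that many copies of $T$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:mlr}]
Batches 1 and 2 have $O_d(k\ell^2\log(n\ell))$ queries and batch 3 has $O_d(\ell^3\log^{d/2}\ell)$ queries, with large enough constants. We show that one trial succeeds with probability at least $7/10$. The most frequent output of $O(\log(1/\beta))$ independent trials is then correct with probability at least $1-\beta$.

Put $\f w^i=\f v^i/\delta$, and let $\theta^i\in\mathbb T$ be the reduction of $G^\top\f w^i$ modulo $2\pi$.

\emph{Step 1: different supports land far apart.}
If $S_i\ne S_{i'}$, then $\|\f w^i-\f w^{i'}\|_2\ge1$. So the coordinates of $G^\top(\f w^i-\f w^{i'})$ are independent Gaussians of variance at least $1$. Reducing a unimodal density modulo $2\pi$ raises its maximum by at most $1/(2\pi)$. Each coordinate of $\theta^i-\theta^{i'}$ therefore has density at most $(2\pi)^{-1/2}+(2\pi)^{-1}<5/8$, and
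\[
\Pr(\|\theta^i-\theta^{i'}\|\le4\rho)\le(5\rho)^d\le\frac1{5\ell^2}.
\]
By a union bound, with probability at least $9/10$,
\begin{equation}\label{eq:sep}
\|\theta^i-\theta^{i'}\|>4\rho\quad\text{whenever }S_i\ne S_{i'}.
\end{equation}
Fix such a $G$. Given $G$, the queries and their responses are independent.

\emph{Step 2: the labels are correct.}
Let $X$ be the support of $\f z$, and put $\lambda_{ij}=\exp(-(\f w^i_j)^2)$. The Gaussian characteristic function gives
\[
\E[Y\mid\f s,X]=\sum_{i=1}^\ell e^{\ii\langle\f s,\theta^i\rangle}\prod_{j\in X}\lambda_{ij}.
\]
Hence $\hat F(u)$ and $\hat F_j(u)$ have means
\[
F(u)=\sum_i\kappa(\theta^i-u),\qquad F_j(u)=\sum_i a_{ij}\,\kappa(\theta^i-u),
\]
where $a_{ij}=(1-\lambda_{ij})\prod_{j'\ne j}\big(1-q(1-\lambda_{ij'})\big)$. If $j\notin S_i$, then $a_{ij}=0$. If $j\in S_i$, then $1\ge a_{ij}\ge(1-e^{-1})(1-q)^k\ge1/4$.

The variables being averaged are bounded by $O(k\ell)$ and have second moment $O(k\ell^2)$. Also $\log|\Gamma|=O_d(\log\ell)$. By \eqref{eq:bern} and a union bound, with probability at least $9/10$ all $\hat F(u)$ and $\hat F_j(u)$ are within $0.01$ of their means. Fix batches 1 and 2 with this property.

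Let $u$ be a labelled point, so that $F(u)\ge0.49$. By Lemma~\ref{lem:kernel}(a), the indices with $\|\theta^i-u\|>\rho$ contribute at most $\ell\tau=0.01$ to $F(u)$ and to each $F_j(u)$. The other indices contribute at least $0.48$ to $F(u)$, and by \eqref{eq:sep} they share one support $T$. Thus $F_j(u)\ge0.12$ for $j\in T$, and $F_j(u)\le0.01$ for $j\notin T$. The label of $u$ is therefore $T$.

So every point labelled $T$ is within distance $\rho$ of some $\theta^i$ with $S_i=T$. Conversely, by Lemma~\ref{lem:kernel}(b), every $\theta^i$ is within distance $\rho$ of a labelled point, and the label of that point is $S_i$.

\emph{Step 3: the multiplicities are correct.}
Let $T$ be a label and $n_T=|\{i:S_i=T\}|$. If $S_i=T$, then $\Omega_T$ contains all grid points within distance $\rho$ of $\theta^i$. Every point of $\Omega_T$ is within distance $3\rho$ of some $\theta^{i'}$ with $S_{i'}=T$. By \eqref{eq:sep}, it is therefore at distance more than $\rho$ from every $\theta^i$ with $S_i\ne T$. Lemma~\ref{lem:kernel}(c) gives
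\[
|\E\hat n_T-n_T|=\Big|\frac1\nu\sum_i\sum_{u\in\Omega_T}\kappa(\theta^i-u)-n_T\Big|\le\ell\tau=0.01 .
\]
The set $\Omega_T$ is covered by $n_T$ balls of radius $3\rho$, so $|\Omega_T|\le n_T(6\rho M/\pi+1)^d\le n_T(3\rho M)^d$. Using Lemma~\ref{lem:kernel}(c) again,
\[
\E\Big|\frac1\nu\sum_{u\in\Omega_T}e^{-\ii\langle\f s,u\rangle}\Big|^2
=\frac1{\nu^2}\sum_{u,u'\in\Omega_T}\kappa(u-u')\le\frac{|\Omega_T|}\nu\le n_T(3\rho\sqrt M)^d .
\]
We have $|Y|^2=e\ell^2$ and $\sum_Tn_T=\ell$. If batch 3 has $m_3$ queries, it follows that
\[
\sum_T\operatorname{Var}\hat n_T\le\frac{e\ell^3(3\rho\sqrt M)^d}{m_3}=O_d\Big(\frac{\ell^3\log^{d/2}\ell}{m_3}\Big).
\]
By Chebyshev's inequality, with probability at least $9/10$ every $\hat n_T$ is within $1/4$ of its mean, and so it rounds to $n_T$. The three steps together fail with probability at most $3/10$.

\emph{Step 4: $\SNR$ and running time.}
Since $\E\|\f s\|_2^2=dM/2$, the law of every query satisfies
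\[
\frac{\E\langle\f x,\f v^i\rangle^2}{\sigma^2}\le\Big(\frac{dM}2+2q\Big)\frac{\|\f v^i\|_2^2}{\delta^2},
\]
and $M=O_d(\ell^{4/d}\log\ell)$. The grid has $O_d(\ell^4\log^d\ell)$ points, so a trial takes time polynomial in $n$, $k$ and $\ell$.
\end{proof}

\section{Missing Proofs}\label{sec:missing}

\subsection{Estimating filtered responses}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Condition on $X$. If $X\cap S_i=\emptyset$, then $\sign\langle\f x,\f v^i\rangle=+1$. Otherwise the inner product is a non-degenerate centred Gaussian, and its sign has mean zero. Thus $\E[By\mid X]=\sum_i\chi_{S_i}$, and
\[
\E[Y_R\mid X]=\sum_{i\in R}\chi_{S_i}=\sum_{i\in R}\chi_{S_i\setminus C}\prod_{j\in S_i\cap C}(1-\xi_j).
\]
For a single coordinate,
\[
\E\frac{q-\xi_j}{qr}=0,\qquad\E\frac{(q-\xi_j)(1-\xi_j)}{qr}=1,\qquad\E\frac{\xi_j}q=1,\qquad\E\frac{\xi_j(1-\xi_j)}q=0 .
\]
So $\E[K_P\prod_{j\in S_i\cap C}(1-\xi_j)]$ equals $1$ if $S_i\cap C=A$, and $0$ otherwise. Since $X\cap C$ and $X\setminus C$ are independent, the formula for the mean follows.

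Put $\gamma=q^{-|C|}r^{-|A|}$. The factor of $K_P$ for $j\in A$ has absolute value and second moment at most $1/(qr)$. For $j\in C\setminus A$, both are at most $1/q$. Hence $|K_P|\le\gamma$ and $\E K_P^2\le\gamma$. Also $|Y_R|\le B+\ell\le2B$. We apply \eqref{eq:bern} with $v=4B^2\gamma\,\E h^2$, $b=2B\gamma$ and $a=\mu/2$. Since $\mu\le\E h^2$ and $B\ge1$, we have $2v+4ab/3\le10B^2\gamma\,\E h^2$, which gives the tail bound.
\end{proof}

\subsection{Computing the union of the supports}

\begin{proof}[Proof of Lemma~\ref{lem:union}]
Use $m$ independent $q$-queries with $q=1/(2k)$. Apply Lemma~\ref{lem:filter} with $R=[\ell]$, $P=(\{j\},\{j\})$, $h=1$ and $\mu=1/2$. The mean is $\sum_{i:j\in S_i}r^{|S_i|-1}$. It is zero for $j\notin\cU$ and at least $1/2$ for $j\in\cU$. Output the coordinates whose empirical mean is at least $1/4$. Since $qr\ge1/(4k)$, each coordinate is misclassified with probability at most $2\exp(-m/(640kB^2))\le\beta/(2n)$.
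\end{proof}

\subsection{Estimating $\Lambda$}

\begin{proof}[Proof of Lemma~\ref{lem:lambda}]
The identity $\Lambda(k,t)=(1+t/k)^k(1+k/t)^t$ gives the first two inequalities. The derivative of $\log\Lambda(a,t)$ in $a$ is $\log(1+t/a)$, which lies in $[0,t/a]$. Integrating from $k$ to $2k$ gives $\Lambda(2k,t)\le2^t\Lambda(k,t)$.

Now let $t\ge2$ and $k\ge t^2$. Integrating from $k-t$ to $k$ gives $1\le\Lambda(k,t)/\Lambda(k-t,t)\le e^{t^2/(k-t)}\le e^2$. Finally, $\Lambda(k,t)=(k/t)^t(1+t/k)^{k+t}$, and $e^t\le(1+t/k)^{k+t}\le e^{t+t^2/k}\le e^{t+1}$.
\end{proof}

\end{document}
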